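# Over-the-Air Federated Learning Under Fading: A Proof of the Optimality Gap Bound Without Cross Terms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adhikary and Mehta bounded the optimality gap of over-the-air federated learning (OTA-FL) by a recursion that is governed by a channel-dependent effective learning rate. We give a simpler proof of their theorem, with the same assumptions, constants, and range of effective learning rates. Their proof and the shorter standard analysis of stochastic gradient descent both compute the second moment of the aggregated update. We show that this computation is unnecessary. The update is an exact gradient step followed by independent zero-mean errors, and smoothness removes these errors one at a time. Each error contributes one summand of the residual error, and the gradient step contributes the contraction factor. No square of a sum is expanded. The argument also covers the controlled descent algorithm, whose transmit powers depend on the current gradients.**

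***Index Terms*—Federated learning, over-the-air computation, optimality gap, effective learning rate, Polyak–Łojasiewicz inequality.**

## I. Introduction

In federated learning, several devices fit a common model without pooling their data [2]. They send stochastic gradients to a parameter server, which combines them and returns a new model. In over-the-air federated learning (OTA-FL), the devices transmit simultaneously and the channel adds their signals [3]. The server thus observes a noisy sum whose weights depend on the fades and the transmit powers.

The main theorem of Adhikary and Mehta [1, Th. 1] quantifies the effect of these weights on learning. It concerns smooth loss functions that obey the Polyak–Łojasiewicz (PL) inequality. It bounds the next optimality gap by a contraction factor times the current gap, plus a residual error. Unlike the power control analysis in [4], it needs no bound on the gradients.

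The earlier arguments that bear on this theorem fall into four groups.

- *Direct Expansion [1]:* The original proof applies smoothness to the whole update. It evaluates the linear term, centers and expands the quadratic term, cancels a cross term, and evaluates the two remaining pieces. This takes four auxiliary quantities and thirteen numbered equations [1, App. A].

- *Standard Stochastic Gradient Descent (SGD) Analysis [5], [6], [7], [8]:* The shortest earlier route that we know treats the received signal as a single stochastic gradient. Ghadimi and Lan [5, eq. (2.8)] apply smoothness to the whole step, expand the squared norm of the gradient plus its error, and average out the cross term; see also [6, Sec. 4]. Karimi, Nutini, and Schmidt analyze SGD under the PL inequality with bounded second moments in [7]. They treat bounded variance in [8, App. C], following [5]. To obtain the OTA-FL bound in this way, one must also compute the variance of the aggregate, which requires a second expansion.

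- *Splitting the Update [9], [10]:* Kleinberg, Li, and Yuan [9] study escape from local minima by viewing an SGD step as an exact gradient step followed by noise. Durmus, Majewski, and Miasojedow use this split for Langevin sampling, and bound the effect of the Gaussian step using smoothness [10, Lemma 3]. Their lemma is the closest precedent for our proof.

- *One Summand at a Time [11], [12]:* Handling a smooth function of an independent sum term by term goes back to Lindeberg [11]. It is also a standard way to prove Nemirovski's moment inequality [12].

### A. Contributions

We combine the last two ideas with Polyak's contraction for exact gradient descent [13], [7]. These tools are not new, and we prove what we need of them in place. Our contributions are as follows:

- *Simpler Proof:* We prove [1, Th. 1] using one averaged form of the smoothness assumption, which handles the batch errors and the receiver noise alike. The standard SGD route is already short, but it rests on two further identities: the bias–variance decomposition and the additivity of variances. Our proof needs neither. Table I compares the routes.

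- *Gradient-Dependent Powers:* The proof in [1] takes the powers and the receiver scaling outside the expectations. However, the controlled descent algorithm (CDA) of [1] computes them from the current gradients. Our proof extends to CDA once the residual error is averaged. We also show that the bound is false for unrestricted gradient-dependent powers.

**TABLE I: Steps Needed to Prove the Optimality Gap Bound**

| Step | Proof in [1] | Route via [5], [8] | This paper |
|---|---|---|---|
| Apply smoothness | To the whole update | To the whole update | To each summand |
| Expand the squared update and cancel the gradient–error cross term | Yes | Yes | No |
| Compute the variance of a sum over devices | Yes | Yes | No |
| Apply the PL inequality | Once | Once | Once |

### B. Organization and Notations

Section II describes the model, and Section III states and discusses the bound. Section IV treats gradient-dependent powers, and Section V concludes. The proofs are in the Appendix.

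*Notations:* Vectors are in bold, $\|\cdot\|$ is the Euclidean norm, and $\Re\{\cdot\}$ is the real part. The *history* at iteration $n$ consists of all batches and noises from earlier iterations. We write $\mathbb{E}_n[\cdot]$ for expectation given this history, and $\mathbb{E}[\cdot]$ for expectation over all batches and noises. The channel gains are held fixed in both.

## II. System Model

We use the model of [1]. The devices in $\mathcal{K}=\{1,\ldots,K\}$ minimize a differentiable loss $F:\mathbb{R}^M\to\mathbb{R}$ with minimum value $F^*$, starting from a given $\boldsymbol{w}(0)$. In iteration $n$, device $k$ computes a gradient $\boldsymbol{g}_k(n)$ at $\boldsymbol{w}(n)$ from a random batch of size $m_b$. Its channel gain is $h_k(n)$ and its transmit power coefficient is $p_k(n)\ge0$. With receiver scaling $\gamma(n)>0$, the server obtains

$$
\boldsymbol{r}(n)=\frac{1}{K\sqrt{\gamma(n)}}\left(\sum_{k\in\mathcal{K}}|h_k(n)|\sqrt{p_k(n)}\,\boldsymbol{g}_k(n)+\boldsymbol{d}(n)\right). \tag{1}
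$$

The noise $\boldsymbol{d}(n)\sim\mathcal{CN}(\boldsymbol{0},\sigma^2\boldsymbol{I}_M)$ is independent of the history and the current batches. Its real part has mean zero and mean squared norm $M\sigma^2/2$.

The new model is $\boldsymbol{w}(n+1)=\boldsymbol{w}(n)-\eta\Re\{\boldsymbol{r}(n)\}$, where $\eta>0$ is the learning rate. Suppressing the index $n$, define the *weights*

$$
s_0=\frac{\eta}{K\sqrt{\gamma(n)}},\qquad s_k=s_0|h_k(n)|\sqrt{p_k(n)},\quad k\in\mathcal{K}. \tag{2}
$$

The update then reads

$$
\boldsymbol{w}(n+1)=\boldsymbol{w}(n)-s_0\Re\{\boldsymbol{d}(n)\}-\sum_{k\in\mathcal{K}}s_k\boldsymbol{g}_k(n). \tag{3}
$$

*Comment:* In Section III, the powers and the scaling are arbitrary, and may depend on all the channel gains. They are constants with respect to the batches and the noise, as they are in [1, eqs. (57), (58)]. Section IV relaxes this convention and shows that it cannot simply be dropped.

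## III. Convergence Analysis Without Cross Terms

The three assumptions are those of [1].

1) *Smoothness:* For some $L>0$ and all $\boldsymbol{u},\boldsymbol{e}\in\mathbb{R}^M$,

$$
F(\boldsymbol{u}+\boldsymbol{e})\le F(\boldsymbol{u})+\nabla F(\boldsymbol{u})^T\boldsymbol{e}+\frac{L}{2}\|\boldsymbol{e}\|^2. \tag{4}
$$

2) *PL Inequality:* For some $\delta\ge0$ and all $\boldsymbol{u}\in\mathbb{R}^M$,

$$
\|\nabla F(\boldsymbol{u})\|^2\ge2\delta\left(F(\boldsymbol{u})-F^*\right). \tag{5}
$$

3) *Batch Gradients:* Given the history, $\boldsymbol{g}_1(n),\ldots,\boldsymbol{g}_K(n)$ are independent, and

$$
\mathbb{E}_n[\boldsymbol{g}_k(n)]=\nabla F(\boldsymbol{w}(n)),\qquad
\mathbb{E}_n\!\left[\|\boldsymbol{g}_k(n)-\nabla F(\boldsymbol{w}(n))\|^2\right]\le\frac{\Psi}{m_b}. \tag{6}
$$

The optimality gap is $G(n)=\mathbb{E}[F(\boldsymbol{w}(n))-F^*]$, and the effective learning rate is

$$
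\eta_{\text{eff}}(n)=\frac{\eta}{K\sqrt{\gamma(n)}}\sum_{k\in\mathcal{K}}|h_k(n)|\sqrt{p_k(n)}=\sum_{k\in\mathcal{K}}s_k. \tag{7}
$$

***Theorem 1*** *(Adhikary and Mehta [1, Th. 1]):* Whenever $0<\eta_{\text{eff}}(n)<2/L$,

$$
G(n+1)\le\alpha_nG(n)+\beta_n, \tag{8}
$$

with contraction factor and residual error

$$
\alpha_n=1-2\delta\eta_{\text{eff}}(n)\left(1-\frac{L\eta_{\text{eff}}(n)}{2}\right), \tag{9}
$$

$$
\beta_n=\frac{L\eta^2}{2K^2\gamma(n)}\left(\frac{\Psi}{m_b}\sum_{k\in\mathcal{K}}|h_k(n)|^2p_k(n)+\frac{M\sigma^2}{2}\right). \tag{10}
$$

*Proof:* See Appendix A. ∎

*Interpretation:* The proof compares $\boldsymbol{w}(n+1)$ with the point $\boldsymbol{v}$ that an exact gradient step of size $\eta_{\text{eff}}(n)$ would reach. The gap at $\boldsymbol{v}$ is at most $\alpha_n$ times the gap at $\boldsymbol{w}(n)$. The receiver and the $K$ devices then add one zero-mean error each. The $K+1$ summands of $\beta_n$ bound the costs of these $K+1$ errors.

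*Comments:*

- *No variance identity is hidden in the proof.* The step that removes the errors, which is the first inequality in (16), is valid for any norm in which (4) holds. Additivity of variances fails for general norms. For example, independent symmetric errors $\pm(1,0)$ and $\pm(0,1)$ each have squared $\ell_1$-norm $1$, while their sum has squared $\ell_1$-norm $4$.

- *The two halves are independent of each other.* Removing the errors uses neither (5) nor the restriction on $\eta_{\text{eff}}(n)$. Hence, any contraction factor for the gap under exact gradient descent can replace $\alpha_n$, with $\beta_n$ unchanged. For example, let $F$ be quadratic with Hessian eigenvalues in $[\delta,L]$, and let $\eta_{\text{eff}}(n)=1/L$. The exact step multiplies the part of the gap belonging to eigenvalue $\lambda$ by $(1-\lambda/L)^2$. Thus, (8) holds with $(1-\delta/L)^2$ in place of $\alpha_n=1-\delta/L$.

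## IV. Gradient-Dependent Power Control

### A. Controlled Descent

The proof removes the receiver noise first, while the batches are held fixed. The weight of the noise may therefore depend on the batches.

***Corollary 1:*** Let the powers and the scaling be functions of the history and the current batches. Suppose that $s_1,\ldots,s_K$ are determined by the history alone, and that $0<\eta_{\text{eff}}(n)<2/L$. Then,

$$
\mathbb{E}_n[F(\boldsymbol{w}(n+1))-F^*]\le\alpha_n\left(F(\boldsymbol{w}(n))-F^*\right)+\mathbb{E}_n[\beta_n]. \tag{11}
$$

*Proof:* See Appendix B. ∎

Let $\theta_n=\min_{k\in\mathcal{K}}|h_k(n)|/\|\boldsymbol{g}_k(n)\|$, and assume $0<\theta_n<\infty$ so that CDA is defined. For a peak power $P_{\max}$ and a preset target $0<\eta_{\text{tgt}}(n)<2/L$, CDA chooses [1, eqs. (41), (42)]

$$
p_k(n)=\frac{MP_{\max}\theta_n^2}{|h_k(n)|^2},\qquad
\gamma(n)=\frac{MP_{\max}\eta^2\theta_n^2}{\eta_{\text{tgt}}^2(n)}. \tag{12}
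$$

Both depend on the current batches. However, $\theta_n$ cancels from the device weights in (2), leaving $s_k=\eta_{\text{tgt}}(n)/K$ for all $k\in\mathcal{K}$. Corollary 1 thus applies with $\eta_{\text{eff}}(n)=\eta_{\text{tgt}}(n)$. Averaging (11) over the history gives

$$
G(n+1)\le\alpha_nG(n)+\frac{L\eta_{\text{tgt}}^2(n)}{2K}\left(\frac{\Psi}{m_b}+\frac{\sigma^2\,\mathbb{E}[\theta_n^{-2}]}{2KP_{\max}}\right). \tag{13}
$$

The last term is the mean of the residual error in [1, eq. (43)].

### B. Tightness and Limits of the Bound

Take $K=2$ and $M=m_b=1$. Each device holds two samples, with labels $\tau=\pm1$ and loss $(w-\tau)^2/2$. Then $F(w)=(w^2+1)/2$, and (4)–(6) hold with equality for $L=\delta=\Psi=1$.

*1) Fixed Powers:* Every inequality in Appendix A is now an equality. Hence, (8) is attained.

*2) Unrestricted Powers:* Let $w(0)=\eta=\gamma(0)=h_1(0)=h_2(0)=1$. The two gradients are independent and uniform on $\{0,2\}$. Give power coefficient $1$ to the device with the smaller gradient, breaking ties by index, and $0$ to the other. For every batch realization, $\eta_{\text{eff}}(0)=1/2$, $\alpha_0=1/4$, and $\beta_0=1/8+\sigma^2/16$.

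Before the noise term $-\Re\{d(0)\}/2$ is added, the new model equals $1$ with probability $3/4$ and $0$ otherwise. Since $G(0)=1/2$,

$$
G(1)=\frac38+\frac{\sigma^2}{16}>\frac14+\frac{\sigma^2}{16}=\alpha_0G(0)+\beta_0.
$$

Thus, no proof can extend (8) to all gradient-dependent powers, even when $\alpha_n$ and $\beta_n$ are deterministic.

## V. Conclusion

We proved the optimality gap bound of Adhikary and Mehta without computing the second moment of the aggregated update. Removing the independent errors one at a time produced the residual error term by term, and left an exact gradient step. The same argument covered CDA, because its device weights do not depend on the current batches. An example showed that the bound is tight and that it can fail when the weights do depend on them.

## Appendix

### A. Proof of Theorem 1

Fix the history, and write $\boldsymbol{w}=\boldsymbol{w}(n)$ and $s=\eta_{\text{eff}}(n)$. By (3) and (7),

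$$
\boldsymbol{w}(n+1)=\boldsymbol{v}+\boldsymbol{e}_0+\boldsymbol{e}_1+\cdots+\boldsymbol{e}_K, \tag{14}
$$

where $\boldsymbol{v}=\boldsymbol{w}-s\nabla F(\boldsymbol{w})$, $\boldsymbol{e}_0=-s_0\Re\{\boldsymbol{d}(n)\}$, and $\boldsymbol{e}_k=s_k(\nabla F(\boldsymbol{w})-\boldsymbol{g}_k(n))$ for $k\in\mathcal{K}$.

Each error has mean zero. Hence, for any fixed $\boldsymbol{u}$, averaging (4) gives

$$
\mathbb{E}_n[F(\boldsymbol{u}+\boldsymbol{e}_k)]\le F(\boldsymbol{u})+\frac{L}{2}\mathbb{E}_n\!\left[\|\boldsymbol{e}_k\|^2\right]. \tag{15}
$$

The errors are independent, so we may hold $\boldsymbol{u}=\boldsymbol{v}+\sum_{j>k}\boldsymbol{e}_j$ fixed while averaging over $\boldsymbol{e}_k$. Doing so for $k=0,1,\ldots,K$ in turn yields

$$
\mathbb{E}_n[F(\boldsymbol{w}(n+1))]-F(\boldsymbol{v})
\le\frac{L}{2}\sum_{k=0}^{K}\mathbb{E}_n\!\left[\|\boldsymbol{e}_k\|^2\right]
\le\frac{L}{2}\left(\frac{M\sigma^2}{2}s_0^2+\frac{\Psi}{m_b}\sum_{k\in\mathcal{K}}s_k^2\right)=\beta_n. \tag{16}
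$$

Next, (4) at $\boldsymbol{w}$, followed by (5) and $s(1-Ls/2)>0$, gives

$$
F(\boldsymbol{v})-F^*\le F(\boldsymbol{w})-F^*-s\left(1-\frac{Ls}{2}\right)\|\nabla F(\boldsymbol{w})\|^2\le\alpha_n\left(F(\boldsymbol{w})-F^*\right). \tag{17}
$$

Adding (16) and (17) and averaging over the history proves (8). All the iterated averages are valid because $F$ is bounded below. ∎

### B. Proof of Corollary 1

Fix the history. Then $s_1,\ldots,s_K$, $\alpha_n$, and $\boldsymbol{v}$ are constants, and $\boldsymbol{e}_1,\ldots,\boldsymbol{e}_K$ in (14) remain independent with mean zero. Holding the current batches fixed also fixes $s_0$ and $\boldsymbol{u}=\boldsymbol{v}+\sum_{k\in\mathcal{K}}\boldsymbol{e}_k$. We set $\boldsymbol{e}=\boldsymbol{e}_0$ in (4) and average first over $\boldsymbol{d}(n)$ and then over the batches. This gives

$$
\mathbb{E}_n[F(\boldsymbol{w}(n+1))]\le\mathbb{E}_n\!\left[F\Big(\boldsymbol{v}+\sum_{k\in\mathcal{K}}\boldsymbol{e}_k\Big)\right]+\frac{LM\sigma^2}{4}\mathbb{E}_n[s_0^2]. \tag{18}
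$$

Removing $\boldsymbol{e}_1,\ldots,\boldsymbol{e}_K$ by (15) bounds the right-hand side by $F(\boldsymbol{v})+\mathbb{E}_n[\beta_n]$. Together with (17), this proves (11). ∎
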